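# How Much Over-Relaxation Can Generalized Policy Iteration Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized policy iteration with successive over-relaxation, the exact iteration behind deep SOR minimax Q-learning. Each policy improvement is followed by $n$ evaluation sweeps with relaxation parameter $w$. For $n=1$ and $n=\infty$, it converges on every zero-sum Markov game with discount factor $\gamma$ whenever $1\le w<2/(1+\gamma)$. We show that intermediate values of $n$ do not inherit this guarantee. As $\gamma\to1$, the admissible over-relaxation is
$$w-1\sim\frac{\ln\big(1+2(1-\gamma)^2\gamma^{-n}\big)}{2(n-1)}.$$
The leading constant is sharp, uniformly in $n\ge2$, outside one transition window, where we determine it within a factor of two. Just above the threshold there is an attracting cycle of suboptimal policies, even with one player and with every evaluation operator a contraction. The range that is safe for all $n$ ends at $1+(e+o(1))(1-\gamma)^3$. One clipping step restores the full range.

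**Keywords:** Two-Player Zero-Sum Game · Generalized Policy Iteration · Successive Over-Relaxation

## 1 Introduction

Discounted Markov Decision Processes (MDPs) and two-player zero-sum Markov games [2] are usually solved by value iteration or policy iteration. Generalized policy iteration (GPI) connects the two by evaluating each greedy policy for $n$ sweeps [8, 9]. It converges for every $n$, so $n$ is normally chosen on grounds of cost alone.

Successive over-relaxation (SOR) lengthens each Bellman step by a factor $w$ [3, 4, 5]. Gautam, Mandal and Bhatnagar [1] combine SOR with GPI and approximate the resulting iteration by neural networks. The relaxed operator is guaranteed to be monotone only up to a bound $w^*$ set by the self-loop probabilities, and $w^*=1$ as soon as one action pair surely leaves its state. It remains a contraction beyond $w^*$, which is enough for both value iteration and policy iteration.

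In this paper, we ask whether it is enough for the methods in between. Our contributions are as follows.

1. We prove a finite-time bound for SOR-GPI on every zero-sum game, in an explicit range of $w$ beyond $w^*$ (Theorem 1).
2. We construct MDPs on which $n=1$ and $n=\infty$ converge but a given intermediate $n$ cycles (Theorem 2).
3. Our main result is that the convergence and cycling ranges meet as $\gamma\to1$, at the threshold stated in the abstract (Theorem 3).
4. We show that a clipped variant converges for every $n$ and every $1\le w<2/(1+\gamma)$ (Theorem 4).

## 2 Related Works

The closest work is [1], which formulates the iteration studied here. Its analysis treats a single linear stochastic recursion in which $n$ does not appear. For $w\le w^*$, the relaxed operator is the ordinary Bellman operator of another game [5], so the theory of GPI [8, 9, 11] applies. Beyond $w^*$, Goyal and Grand-Clément [6] prove convergence of relaxed value iteration and policy evaluation for $w<2/(1+\gamma)$. Akian et al. [7] give spectral conditions for accelerating the evaluation of a fixed policy. We know of no earlier threshold for over-relaxed evaluation that is stopped after a fixed number $n\ge2$ of sweeps.

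Our convergence proof tracks a one-sided Bellman residual, as in the error propagation analyses of [10, 11]. Lesner and Scherrer [12], extending [13, Example 6.4], prove such error bounds tight by moving a bad action along a chain of states. We borrow this travelling bad action. Their errors are supplied by an adversary, and their example uses ties. Here the exact iteration has to regenerate its own errors on a finite state space, without ties.

Optimistic forms of policy iteration are known to cycle under asynchronous updates [14] and under nonuniform sampling [15]. Our iteration is synchronous and noise-free. The clipping step in Section 4 is the device introduced by Bertsekas and Yu [16] for asynchronous policy iteration. We show that it also works for the non-monotone SOR operator.

## 3 Background

A finite zero-sum Markov game is a tuple $(\mathcal S,\mathcal A,\mathcal O,\mathcal P,\mathrm R,\gamma)$ with $\gamma\in(0,1)$. The maximizer chooses $a\in\mathcal A$ and the minimizer chooses $o\in\mathcal O$. An MDP is a game with $|\mathcal O|=1$. We write $\|\cdot\|$ for the max-norm and its induced matrix norm, and $x^\pm$ for positive and negative parts. For $w\ge1$ put
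$$h=1-\gamma,\qquad \varepsilon=w-1,\qquad \beta=w\gamma,\qquad \kappa=\beta-\varepsilon=1-wh,\qquad \rho=\beta+\varepsilon .$$
Note that $\rho<1$ if and only if $w<2/(1+\gamma)$.

For a mixed policy $\pi$, let
$$\operatorname{val}^\pi Q(s)=\min_o\sum_a\pi(a|s)Q(s,a,o),\qquad \operatorname{val}Q=\max_\pi\operatorname{val}^\pi Q .$$
Let $\mathcal K(Q)$ be any maximizing policy. Define
$$(\Phi V)(s,a,o)=w\Big[\mathrm R(s,a,o)+\gamma\sum_{s'}\mathcal P(s'|s,a,o)V(s')\Big]+(1-w)V(s).$$
The evaluation operator of [1] is $T_w^\pi=\Phi\circ\operatorname{val}^\pi$, and **SOR-GPI** is the iteration
$$\pi_{i+1}=\mathcal K(Q_i),\qquad Q_{i+1}=(T_w^{\pi_{i+1}})^nQ_i. \tag{1}$$

Let $H^\pi$ and $H$ be the ordinary Bellman operators on value functions, that is, $\operatorname{val}^\pi\circ\,\Phi$ and $\operatorname{val}\circ\,\Phi$ at $w=1$. Let $V^*$ be the fixed point of $H$, and let $Q^*=\Phi V^*$. Both operators are monotone and turn an added constant $c$ into $\gamma c$. Hence
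$$\|(H^\pi V-H^\pi V')^\pm\|\le\gamma\|(V-V')^\pm\|, \tag{2}$$
and the same holds for $H$.

Put $S^\pi=(1-w)I+wH^\pi$ and $S=(1-w)I+wH$. These maps and $\Phi$ are $\rho$-Lipschitz. After one step, $Q_i$ lies in the range of $\Phi$. We may therefore write $Q_i=\Phi V_i$, and (1) becomes
$$H^{\pi_{i+1}}V_i=HV_i,\qquad V_{i+1}=(S^{\pi_{i+1}})^nV_i. \tag{3}$$

Suppose that $\Phi$ is a contraction. For $n=1$, (1) iterates the contraction $\Phi\circ\operatorname{val}$. For $n=\infty$, it is exact policy iteration. Both converge [6, 9].

**Definition.** SOR-GPI *cycles at* $(n,\gamma,w)$ if there is a finite MDP with discount factor $\gamma$ such that:

- $\Phi$, and hence every $T_w^\pi$, is a max-norm contraction;
- (1) has a non-constant periodic orbit on which all greedy actions are unique and all policies are suboptimal.

Such an orbit attracts an open set of initial points, whatever the tie-breaking rule. Indeed, a nearby point selects the same policy, and that policy's contraction brings it closer to the orbit.

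## 4 Proposed Algorithm

The cycles constructed below need the evaluation phase to push some values below the level they had at the improvement step. Algorithm 1 prevents this. The floor $\operatorname{val}Q_i$ is the optimal value of the linear program that already computes $\mathcal K(Q_i)$, so no further optimization is needed.

> **Algorithm 1: Clipped SOR-GPI**
>
> **Require:** $Q_0$, number of sweeps $n\ge1$, relaxation parameter $w$.
>
> For $i=0,1,\dots$:
> 1. Compute $\pi=\mathcal K(Q_i)$ and $\zeta=\operatorname{val}Q_i$.
> 2. Compute $\widetilde Q=(T_w^\pi)^{n-1}Q_i$.
> 3. Set $Q_{i+1}=\Phi\big(\max\{\zeta,\operatorname{val}^\pi\widetilde Q\}\big)$, with the maximum taken state by state.

Without $\zeta$, this is exactly (1). In terms of values, it reads $V_{i+1}=\max\{SV_i,(S^{\pi_{i+1}})^nV_i\}$.

## 5 Finite-Time Convergence Analysis

We first give explicit conditions for convergence and for cycling, and then show that they meet. The remaining proofs are in the Appendix. Put
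$$b=\frac{\rho^n-\kappa^n}{2},\qquad \sigma=\gamma+\dots+\gamma^{n-1},\qquad \mathbf M=\begin{pmatrix}\rho^n&b\\ \sigma+2b&\gamma+b\end{pmatrix}.$$

**Theorem 1.** *Suppose that $\kappa\ge0$ and*
$$b\,(\sigma+1-\kappa^n)<h\,(1-\rho^n). \tag{4}$$
*Then $\mathbf M$ has spectral radius less than one. On every zero-sum game, the iterates (3) satisfy*
$$\|V_i-V^*\|\le2\,\|\mathbf M^i\|\,\|V_0-V^*\|.$$

*Proof.* We measure optimism and pessimism separately, by
$$Z(V)=\max\{\|(V-V^*)^+\|,\ \|(V-HV)^+\|\},\qquad L(V)=\|(V^*-V)^+\|.$$

**Lemma 1.** *Let $\kappa\ge0$, $H^\pi V=HV$ and $V'=(S^\pi)^nV$. Then, componentwise,*
$$\begin{pmatrix}Z(V')\\L(V')\end{pmatrix}\le\mathbf M\begin{pmatrix}Z(V)\\L(V)\end{pmatrix}\qquad\text{and}\qquad V'-V^*\le\rho^n\|V-V^*\|.$$

Since $2b=\rho^n-\kappa^n$, condition (4) says that $\det(I-\mathbf M)>0$. It also forces $\rho^n<1$. For a nonnegative $2\times2$ matrix, these two facts imply that the spectral radius is less than one. The bound follows from Lemma 1 and $\|V-V^*\|\le\max\{Z(V),L(V)\}\le2\|V-V^*\|$. ∎

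For the converse, put $\theta_j=\kappa+\dots+\kappa^{j-1}$, with $\theta_1=0$, and
$$G=\kappa^{n-1}\,\theta_n\Big(n\sum_{k=0}^{J-1}\kappa^{kn}-2\Big).$$

**Theorem 2.** *Let $n\ge2$ and $\kappa>0$. Suppose that an integer $J\ge2$ and a number $\xi\in(0,\varepsilon]$ satisfy*
$$Jn\xi\le\kappa/2,\qquad(\kappa+\xi)^2<\kappa,\qquad \xi G>1-\kappa. \tag{5}$$
*Then SOR-GPI cycles at $(n,\gamma,w)$.*

The proof, in Appendix A.3, builds a feedback loop. An underestimated value jumps from $-1$ to almost its true value $0$. Over-relaxation turns this jump into an overshoot, which accumulates along a chain of states. The overshoot makes one state look good at an improvement step, although its value falls throughout the next evaluation. Other states choose to move there and are dragged down to $-1$, which prepares the next jump. The last condition in (5) says that the gain of this loop exceeds one.

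We now state the main result. For $n\ge2$ put
$$\chi=(1-\gamma)^2\gamma^{-n},\qquad \varepsilon^*=\frac{\ln(1+2\chi)}{2(n-1)}.$$

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\gamma_0<1$ and $K>1$ such that the following holds for all $\gamma\in[\gamma_0,1)$ and all $n\ge2$.*

*(i) If $0\le w-1\le(1-\eta)\varepsilon^*$, then SOR-GPI converges geometrically to $Q^*$ on every zero-sum game, from every initial point.*

*(ii) Suppose that $w-1\ge(1+\eta)\varepsilon^*$ and $\chi\notin[1/K,K]$, or that $w-1\ge2\varepsilon^*$. Then SOR-GPI fails to converge for some MDP and initial point. If also $w<2/(1+\gamma)$, it cycles at $(n,\gamma,w)$.*

*Proof.* If the theorem failed, it would fail along a sequence of triples $(n,\gamma,w)$ with $h\to0$. Under the first alternative of (ii), we could also take $|\ln\chi|\to\infty$. It therefore suffices to prove each conclusion along a subsequence of any such sequence. From $h^2\gamma^{-n}\le1+2\chi\le(1+2h^2)\gamma^{-n}$ we get
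$$\frac h2-\frac{\ln(1/h)}n\le\varepsilon^*\le\ln(1/\gamma)+h^2. \tag{6}$$

*Part (i).* By (6), $\kappa\to1$. We verify (4).

Suppose first that $n$ is constant. Then $b\le(1-\eta+o(1))\,nh^2/(n-1)$, $\sigma+1-\kappa^n\to n-1$, and $1-\rho^n\sim nh$. So (4) holds eventually.

Suppose next that $n\to\infty$. We have $\rho^n\le\gamma^ne^{n\varepsilon(1+\gamma)/\gamma}$ and $\kappa^n\ge\gamma^n(1-n\varepsilon h/\gamma)$. Hence, eventually,
$$b\le\frac{\gamma^n}2\big(e^{2n\varepsilon/\gamma}-1\big)\le\frac{\gamma^n}2\big((1+2\chi)^{1-\eta/2}-1\big)\le(1-\eta/2)h^2 .$$
Also $\sigma+1-\kappa^n\le(1-\gamma^n)/h$ and $1-\rho^n\ge1-\gamma^n-2b\ge(1-2h)(1-\gamma^n)$. These give (4).

*Part (ii).* If $w\ge2/(1+\gamma)$, take two states that lead to each other with zero reward. From $V_0=(1,-1)$ we get $Q_i=(-\rho)^{ni+1}V_0$, which does not tend to $Q^*=0$. So assume $\varepsilon<h/(1+\gamma)$, and assume that $\chi$ has a limit in $[0,\infty]$.

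*Case $\chi\to0$.* Here $n=O(h^{-1}\ln(1/h))$, so $\kappa^n\sim\gamma^n$. Also $1-\kappa\sim h$. Fix $C$ with $(1+\eta)(1-e^{-C})>1$, and take
$$\xi=(1+\eta)\varepsilon^*\sim\frac{(1+\eta)h^2}{(n-1)\gamma^n},\qquad J=1+\Big\lceil\frac C{nh}\Big\rceil .$$
Then $n\xi\to0$. Moreover $\xi/h\to0$, since this ratio is $O(h)$ if $nh\le1$ and is at most $n\xi$ otherwise. The first two conditions in (5) follow. Using $\kappa^{Jn}\le e^{-C}$, $n/(1-\kappa^n)\to\infty$ and $(1-\kappa^{n-1})/(1-\kappa^n)\ge(n-1)/n$, we obtain
$$G\ge(1-e^{-C}-o(1))\,\frac{(n-1)\kappa^n}{1-\kappa}.$$
Thus $\xi G>1-\kappa$ eventually, and Theorem 2 applies.

*Case $\lim\chi>0$.* Now $\gamma^n\to0$, and $y=n\varepsilon$ is bounded away from zero. Since $\varepsilon^*<h/((1+\eta)(1+\gamma))$, (6) gives $n=O(h^{-1}\ln(1/h))$. Hence $y=O(\ln(1/h))$. We use a second construction.

**Lemma 2.** *Consider a sequence with $h\to0$, $\rho<1$ and $\gamma^n\to0$. Suppose that $y=n\varepsilon$ is bounded away from zero and is $O(\ln(1/h))$. Let $j$ be the largest odd integer not exceeding $\max\{1,y\}$. If $e^yy^j/j!\ge2\chi$, then SOR-GPI eventually cycles at $(n,\gamma,w)$.*

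If $\varepsilon\ge2\varepsilon^*$, then $e^yy^j/j!\ge ye^y\ge e^y-1\ge2\chi$. Under the other alternative, $\chi\to\infty$, $y\to\infty$ and $2\chi\le e^{2y/(1+\eta)}$. By Stirling's formula, $e^yy^j/j!$ is then of order $e^{2y}/\sqrt y$, which is larger. Lemma 2 applies in both situations. ∎

**Corollary 1.** *As $\gamma\to1$, SOR-GPI converges on all games for all $n$ up to, and not beyond, $w=1+(e+o(1))(1-\gamma)^3$.*

*Proof.* If $\chi\le\sqrt h$, then $\varepsilon^*\sim h^2/((n-1)\gamma^n)\ge eh^3$, with asymptotic equality at $n=\lceil1/h\rceil$. If $\chi>\sqrt h$, then $\varepsilon^*/h^3\to\infty$. This follows from the definition when $n\le4h^{-1}\ln(1/h)$, and from (6) otherwise. Apply Theorem 3. ∎

The table summarizes how the admissible range first shrinks and then recovers as $n$ grows.

| Number of sweeps | Threshold for $w-1$ as $h=1-\gamma\to0$ |
|---|---|
| $n=1$ (known) | $h/2$ |
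| fixed $n\ge2$ | $h^2/(n-1)$ |
| $n\sim c/h$ | $(e^c/c)\,h^3$ |
| $n\sim c\,h^{-1}\ln(1/h)$, $c>2$ | $(1/2-1/c)\,h$ |
| $n=\infty$ (known) | $h/2$ |

**Theorem 4.** *Let $n\ge1$ and $1\le w<2/(1+\gamma)$. On every zero-sum game, Algorithm 1 satisfies $\|V_i-V^*\|\le\rho^i\|V_0-V^*\|$.*

*Proof.* In this range $\rho<1$, and $\|SV_i-V^*\|\le\rho\|V_i-V^*\|$. The second inequality of Lemma 1, whose proof does not use $\kappa\ge0$, gives $(S^{\pi_{i+1}})^nV_i-V^*\le\rho\|V_i-V^*\|$. So the maximum of the two vectors lies within $\rho\|V_i-V^*\|$ of $V^*$. ∎

**Remark 1.** Suppose that all self-loop probabilities are at least $p<1$, and write $\mathcal P=pI+(1-p)\widetilde{\mathcal P}$. The map $\Phi$ is unchanged if we pass to the kernel $\widetilde{\mathcal P}$, the reward $\mathrm R/(1-\gamma p)$ and the parameters
$$\tilde\gamma=\frac{\gamma(1-p)}{1-\gamma p},\qquad\tilde w=\frac w{w^*},\qquad\text{where } w^*=\frac1{1-\gamma p}.$$
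Every kernel arises as $\widetilde{\mathcal P}$. So for $w\ge w^*$, our theorems hold on this class of games with $(\tilde\gamma,\tilde w)$ in place of $(\gamma,w)$.

## 6 Numerical Results

We evaluate the conditions of Theorems 1 and 2 at $\gamma=0.95$ and $n=5$, the values used in [1]. Here $2/(1+\gamma)\approx1.0256$ and $1+\varepsilon^*\approx1.0008$.

At $w=1.0007$, the two sides of (4) are approximately $0.01072$ and $0.01103$. The left side increases with $w$ and the right side decreases. So SOR-GPI converges on every game for $1\le w\le1.0007$.

In the other direction, $G$ increases with $\kappa$, and the following choices satisfy (5).

| Range of $w$ | $\xi$ | $J$ | $\xi G$ is at least | $1-\kappa$ is at most |
|---|---|---|---|---|
| $[1.0009,\,1.01]$ | $0.0009$ | $20$ | $0.0509$ | $0.0505$ |
| $[1.01,\,2.5]$ | $0.01$ | $8$ | $0.139$ | $0.125$ |

Thus SOR-GPI cycles for every $w\in[1.0009,2.5]$, which includes every $w>1$ reported in [1]. In the MDPs of Appendix A.3, $w=(1+\xi)w^*$, so $w$ exceeds the classical bound by at most one percent. These are worst-case examples, and they make no prediction about the particular environments of [1].

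## 7 Conclusions

With over-relaxation beyond $w^*$, the number of evaluation sweeps decides whether generalized policy iteration converges. The most fragile choice is $n\approx1/(1-\gamma)$. Clipping removes the dependence on $n$, although we do not claim that it gives a speed-up.

Our threshold is sharp to leading order except when $n=2h^{-1}\ln(1/h)+O(1/h)$, where a factor of at most two remains. The results concern the exact iteration. We have not minimized the number of states in the examples, and the threshold for a fixed number of states is left open.

## A Appendix

### A.1 Proof of Lemma 1

Let $x_t=(S^\pi)^tV$ and $g_t=H^\pi x_t-x_t$. Then
$$x_{t+1}=x_t+wg_t=H^\pi x_t+\varepsilon g_t,\qquad g_{t+1}=H^\pi x_{t+1}-H^\pi x_t-\varepsilon g_t .$$
Put $A_t=\|g_t^+\|$ and $B_t=\|g_t^-\|$. By (2), $A_{t+1}\le\beta A_t+\varepsilon B_t$ and $B_{t+1}\le\beta B_t+\varepsilon A_t$. With $a_t=(\rho^t+\kappa^t)/2$ and $b_t=(\rho^t-\kappa^t)/2$, this gives
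$$A_t\le a_tA_0+b_tB_0,\qquad B_t\le a_tB_0+b_tA_0. \tag{7}$$

Write $Z=Z(V)$ and $L=L(V)$. Since $\pi$ is greedy, $g_0=HV-V$. Hence $B_0\le Z$ and $A_0\le Z+L$. For the unrelaxed evaluation, monotonicity and telescoping give
$$V^*-\gamma L-\sigma B_0\le(H^\pi)^nV\le V^*+\gamma^n\|(V-V^*)^+\|. \tag{8}$$
From $x_{t+1}=H^\pi x_t+\varepsilon g_t$ and (2),
$$-\varepsilon\sum_{t<n}\gamma^{n-1-t}B_t\le V'-(H^\pi)^nV\le\varepsilon\sum_{t<n}\gamma^{n-1-t}A_t. \tag{9}$$

The recursions $b_{t+1}=\beta b_t+\varepsilon a_t$ and $a_{t+1}=\beta a_t+\varepsilon b_t$ yield
$$\varepsilon\sum_{t<n}\beta^{n-1-t}a_t=b,\qquad\varepsilon\sum_{t<n}\beta^{n-1-t}b_t=a_n-\beta^n\le b.$$
The last inequality holds because $b_t\le a_t$ when $\kappa\ge0$. Now use $\gamma\le\beta$, $HV'-V'\ge g_n$ and (7)–(9):
$$\begin{aligned}
\|(V'-HV')^+\|&\le a_nZ+b(Z+L),\\
\|(V'-V^*)^+\|&\le\gamma^nZ+b(Z+L)+(a_n-\beta^n)Z,\\
L(V')&\le\gamma L+\sigma Z+bZ+b(Z+L).
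\end{aligned}$$
Since $a_n+b=\rho^n$, this is the matrix inequality.

For the second claim, (7) gives $A_t\le\rho^t(1+\gamma)\|V-V^*\|$. Since $\varepsilon(1+\gamma)=\rho-\gamma$, the right side of (9) is at most $(\rho^n-\gamma^n)\|V-V^*\|$. Adding (8) proves the claim, for either sign of $\kappa$. ∎

### A.2 Common parts of the two constructions

**Time.** Let $x_t$ be the value vector after $t$ sweeps, so that $V_k=x_{kn}$. *Block $k$* consists of the sweeps producing $x_{kn+1},\dots,x_{kn+n}$. The *offer* of an action at time $t$ is its entry in $\Phi x_t$. At the *decision time* $kn$, each state selects the action with the largest offer. Throughout block $k$, its next value is the current offer of that action.

**Links.** There is an absorbing state $\bot$ with reward $0$ and value $0$. Let $0<\lambda\le1$ and $0\le\xi\le\varepsilon$. A *link* from $s$ to $s'$ with parameters $(r,\lambda,\xi)$ is an action with reward $r/w$. It stays at $s$ with probability $(\varepsilon-\xi)/\beta$, moves to $s'$ with probability $\lambda(\kappa+\xi)/\beta$, and otherwise moves to $\bot$. Its offer is
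$$r+\lambda(\kappa+\xi)\,x_t(s')-\xi\,x_t(s).$$
A link is *plain* if $\lambda=1$ and $\xi=0$. We take $r=0$ unless stated otherwise. Action sets are padded to a common size by plain links to $\bot$ with very negative rewards.

The Lipschitz constant of $\Phi$ is at most the largest value of $\kappa+2\xi$ over all links.

**Copies.** The other states are pairs $(\tau,c)$, where $\tau$ is a type, $c\in\mathbb Z_m$, and $m$ is large. We construct an orbit of the form
$$x_t(\tau,c)=X_\tau(t-cn),$$
with each $X_\tau$ of period $mn$. We describe the actions of copy $0$, and obtain the others by shifting $c$. A link stays within its copy unless stated otherwise. It then suffices to check copy $0$ in blocks $0,\dots,m-1$.

**Dives.** For $0<\mu\le\kappa/2$ let
$$z_j=-\kappa+\mu-(1-\kappa+\mu)\,\theta_j/\theta_n,\qquad1\le j\le n.$$
This sequence decreases from $z_1=-\kappa+\mu$ to $z_n=-1$. A type *dives* in block $k$ if $X_\tau(kn+j)=z_j$ for all $j$.

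We first prescribe the dives and afterwards supply actions that produce them. For this we need a *clock*: a type $q$, a decision time $t^*$ and a number $B>0$ such that
$$X_q(t^*+j)-X_q(t^*+j-1)=-B\kappa^{j-1}\quad(1\le j<n),\qquad\lambda:=\frac{1-\kappa+\mu}{B\theta_n}\le1. \tag{10}$$
For each block $k$ in which a type dives, we give it a link to copy $k-t^*/n$ of $q$, with parameters $(z_1-\lambda\kappa X_q(t^*),\lambda,0)$. The offer of this *dive action* at time $t$ is
$$z_1+\lambda\kappa\,[X_q(t-kn+t^*)-X_q(t^*)]. \tag{11}$$
By (10), it produces exactly $z_1,\dots,z_n$ in block $k$. We call the action *mistimed* at all other decision times of the period.

**The ring.** Both constructions have types $p_0,\dots,p_d$, and we write $X_i=X_{p_i}$. Type $p_0$ dives in the last $\ell$ blocks of the period. In the other blocks it follows a plain link to copy $-1$ of $p_0$. Thus $X_0(0)=X_0(mn)=-1$, and the remaining values are determined backwards by
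$$X_0(t)=\kappa X_0(t+n-1),\qquad1\le t\le(m-\ell)n .$$

For $1\le t\le mn$, put $Y_0(t)=-X_0(t)$. Let $\nu(t)$ be the least integer $\nu\ge0$ with $t+\nu(n-1)>(m-\ell)n$. Then $Y_0(t)\in\kappa^{\nu(t)}[\kappa-\mu,1]$ and $\nu(t)-\nu(t+1)\in\{0,1\}$. This gives three facts.

- **(R1)** For $1\le t<mn$, we have $0\le(\kappa-\mu)Y_0(t)\le Y_0(t+1)\le1$ and $|Y_0(t+1)-Y_0(t)|\le1-\kappa(\kappa-\mu)$.
- **(R2)** $Y_0(t)\le\kappa$ for $1\le t\le(m-\ell)n$. For each fixed $t\ge1$, $Y_0(t)\to0$ as $m\to\infty$.
- **(R3)** At time $kn$, the plain link offers $\kappa X_0(kn+n)$. This equals $-\kappa$ in a dive block and is at least $-\kappa^2$ in any other block.

In both constructions, every state has an action with reward zero, no reward is positive, and dive rewards are negative. Hence $V^*=0$. Some copy of $p_0$ dives in each block, so every policy on the orbit is suboptimal. The policies change from block to block, so the orbit of (1) is not constant. It remains to verify the contraction property, (10), and the strict greediness of the prescribed actions.

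### A.3 Proof of Theorem 2

Put
$$\alpha=\kappa+\xi,\qquad t^*=Jn,\qquad d=t^*-2,\qquad\ell=d+n+1,\qquad k_i=\lfloor i/n\rfloor .$$
By (5), $\alpha<\sqrt\kappa\le(1+\kappa)/2$. So $\kappa+2\xi<1$, and $\Phi$ will be a contraction.

For $1\le i\le d$, type $p_i$ has a link to $p_{i-1}$ with parameters $(0,1,\xi)$. It follows this link in blocks $k_i\le k<m-\ell+i$ and dives in the other blocks. While it follows,
$$X_i(t+1)=\alpha X_{i-1}(t)-\xi X_i(t). \tag{12}$$

Define
$$u=\xi\sum_{i=1}^d\alpha^{d-i}\kappa^{i-k_in}\ \ge\ \xi\sum_{i=1}^d\kappa^{d-k_in}\ \ge\ \xi\kappa^{n-2}\Big(n\sum_{k<J}\kappa^{kn}-2\Big).$$
By (5), $\kappa u\theta_n>1-\kappa$. Fix $\mu\in(0,\kappa/2]$ so small that
$$\kappa u\theta_n>1-\kappa+\mu,\qquad\mu<\frac{\kappa(1-\kappa)}{4\theta_n}. \tag{13}$$

**Step 1: the overshoot.** We have $X_i(k_in)=-1$. Induction on (12) gives
$$X_i(t)=-\kappa^{t-k_in}\qquad(k_in\le t\le i). \tag{14}$$
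For $i\le i+j\le mn$ we split
$$X_i(i+j)=(-1)^{j-1}v_i^j-Y_i(i+j).$$
The initial values are $v_i^0=\kappa^{i-k_in}$ and $Y_i(i)=0$, together with $v_0^j=0$ for $j\ge1$. While $p_i$ follows, for $i\ge1$, we let $Y_i$ obey (12) and set
$$v_i^j=\alpha v_{i-1}^j+\xi v_i^{j-1}.$$
During its final dives, we set $v_i^j=0$ and $Y_i=-X_i$.

Let $\bar v$ solve the same recursion without ever being reset to zero. Then $0\le v\le\bar v$, with equality for $j\le2$ when $m$ is large. For $j\ge1$,
$$\bar v_i^j=\xi\sum_{l=1}^i\alpha^{i-l}\bar v_l^{j-1},\qquad\text{and}\qquad\alpha^{i-l}\bar v_l^j\le\bar v_i^j\quad(l\le i).$$
Since $d\xi\le\kappa/2$, we obtain
$$\bar v_d^1=u,\qquad\bar v_d^2>0,\qquad\bar v_i^1\le\frac\kappa2,\qquad\bar v_i^{j+1}\le\frac\kappa2\,\bar v_i^j\quad(j\ge1). \tag{15}$$

Next let $\omega_i=\kappa-\mu-i\xi\ge0$. We claim that
$$0\le\omega_iY_i(t)\le Y_i(t+1)\le1\qquad(i\le t<mn).$$
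For $i=0$ this is (R1), together with $Y_0(0)=0$. For $i\ge1$ we use induction on $i$ and then on $t$. In a follow step, nonnegativity of $Y_i(t)$ gives
$$Y_i(t+1)\le\alpha Y_{i-1}(t)\le\alpha. \tag{16}$$
The lower bound is immediate at $t=i$. For $t>i$, (16) at the previous step gives
$$Y_i(t+1)\ge\omega_{i-1}\alpha Y_{i-1}(t-1)-\xi Y_i(t)\ge(\omega_{i-1}-\xi)Y_i(t).$$
In a dive step, $Y_i(t+1)\in[\kappa-\mu,1]$, which suffices. This proves the claim.

By (16) and (R2), $Y_i(t)\to0$ for fixed $t$ as $m\to\infty$. Hence $U:=X_d(t^*-1)\to u$. For large $m$, (13), (15) and $Y_d\ge0$ give
$$U\ge\frac u2,\qquad\kappa U\theta_n>1-\kappa+\mu,\qquad X_d(t^*)<0,\qquad X_d(t)\le\frac u4\quad(t^*\le t\le mn). \tag{17}$$

**Step 2: lower bounds.** We show that, for large $m$ and $1\le i\le d$,
$$X_i(t)\ge-1\ \text{ for all }t,\qquad X_i(kn+1)\ge-\kappa\ \text{ if $p_i$ follows in block }k. \tag{18}$$
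Both statements are clear during dives and at the times covered by (14).

Choose $j_0$ with $(\kappa/2)^{j_0}\le\kappa-\alpha^2$. Take $m$ so large that $Y_i(i+j)\le\kappa/2$ for all $i$ and all $j\le j_0$. Consider a time $t=i+j$, with $j\ge1$, produced by a follow step. If $j\le j_0$, then (15) gives $X_i(t)\ge-\kappa$. Otherwise
$$X_i(t)\ge-Y_i(t)-(\kappa-\alpha^2).$$
This is at least $-1$, because $Y_i(t)\le\alpha$ and $\kappa-\alpha^2\le1-\alpha$.

If in addition $t=kn+1$, then $kn\le(m-\ell+i-1)n$. So $Y_{i-1}(kn)\le\alpha$, by (16) or (R2). Hence $Y_i(t)\le\alpha^2$ and $X_i(t)\ge-\kappa$. This proves (18), and we now fix $m$.

**Step 3: the clock.** Add types $q_1,\dots,q_n$. Each has a plain *follow link* to $p_d$. For $i\ge2$, $q_i$ also has a plain *chain link* to $q_{i-1}$, with
$$r=-\kappa^2U-\delta,\qquad0<\delta<\kappa\min\{U,|X_d(t^*)|\}.$$
In blocks $J-1\le k<m-\ell+d+i$, type $q_i$ uses whichever of these links has the larger offer. It dives in the other blocks.

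We choose $\delta$ so that the two links never tie. This excludes only finitely many values. Indeed, there are finitely many possible schedules of choices, and under each of them every chain offer strictly decreases in $\delta$, while the follow offers do not depend on $\delta$.

At time $(J-1)n$, type $p_d$ and all the $q_i$ have value $-1$. So every $q_i$ follows in block $J-1$, and $X_{q_i}(t^*)=\kappa U$. At time $t^*$, the chain offer is $-\delta>\kappa X_d(t^*)$. So $q_2,\dots,q_n$ use their chain links in block $J$. Their first increment is $-B$, where
$$B=\kappa U+\delta\in(\kappa U,2\kappa U).$$
Each later increment of $q_i$ in this block is $\kappa$ times the previous increment of $q_{i-1}$. With (17), this proves (10) for $q=q_n$. The dive rewards are negative because $X_q(t^*)>0$.

For $t^*<t\le mn$, all the $X_{q_i}(t)$ are at most $\kappa U/2$, by induction on $t$. A follow step gives at most $\kappa u/4\le\kappa U/2$. A chain step gives at most $r+\kappa^2U<0$, and a dive step gives a negative value. At decision times in $[0,t^*)$, $X_q=-1$. By (11) and (13), every mistimed offer is therefore at most
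$$-\kappa+\mu-\frac{\lambda\kappa^2U}2\le-\kappa+\mu-\frac{\kappa(1-\kappa)}{4\theta_n}<-\kappa. \tag{19}$$

**Step 4: greediness.** Suppose that a type other than $p_0$ dives in block $k$. By the schedule, the targets of its follow and chain links dived in block $k-1$ (mod $m$). They therefore have value $-1$ at time $kn$. By (18), those links offer at most $-\kappa$. For $p_0$, the same bound is (R3). The dive action for block $k$ offers $-\kappa+\mu$, so by (19) it is the unique greedy action.

In any other block, the follow link offers at least $-\kappa$, by (R3) and (18). All dive actions of that type are mistimed, so they offer strictly less. For the $q_i$, the choice between the two remaining links was defined greedily and is strict. ∎

### A.4 Proof of Lemma 2

Take $\ell=1$, $\mu=h^2$, $t^*=n$ and $d=n-1-j$. Only $p_0$ dives. For $1\le i\le d$, type $p_i$ always uses a link to $p_{i-1}$ with parameters $(0,1,\varepsilon)$. The map $\Phi$ is a contraction because $\rho<1$.

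The periodic solution of $X_i(t+1)=\beta X_{i-1}(t)-\varepsilon X_i(t)$ satisfies
$$X_d(t)=\sum_{i\ge0}f_i\,X_0(t-d-i),\qquad f_i=\binom{d+i-1}i\beta^d(-\varepsilon)^i .$$
Put
$$N=\sum_i|f_i|=\Big(\frac\beta{1-\varepsilon}\Big)^d,\qquad D=-f_j=\binom{n-2}j\beta^d\varepsilon^j .$$
Then $|X_d|\le N$. Also $\sum_ii|f_i|=Nd\varepsilon/(1-\varepsilon)$, so $\sum_{i\ge n}|f_i|=O(hN)$.

The hypotheses give $\varepsilon<h$, $1/n=O(h)$ and $j=O(\ln(1/h))$. Hence
$$N\sim\gamma^ne^{2y},\qquad D\sim\gamma^ne^y\frac{y^j}{j!}\ge2h^2 .$$
By Stirling's formula, $N/D=O(\sqrt{1+y})$. In particular, $hN=o(D)$.

Write $\Delta X(t)=X(t)-X(t-1)$. Choose $m\ge3$ so large that $Y_0(1)\le h$. By (R1), $\Delta X_0(t)$ is $1+O(h)$ if $t\equiv1\pmod{mn}$, and is $O(h)$ otherwise. Therefore
$$\Delta X_d(kn)=\sum_{i\equiv(k-1)n+j\ (\mathrm{mod}\ mn)}f_i+O(hN).$$
The index $i=j$ occurs exactly when $k\equiv1\pmod m$, and all other indices in the sum are at least $n$. Thus $\Delta X_d(n)=-D+o(D)$, and $\Delta X_d=o(D)$ uniformly at the other decision times.

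The clock $q$ has a plain link to $p_d$ and a plain loop to itself with $r=-3D/4$. We prescribe the loop in block $1$ and the link in all other blocks. At a decision time $t\not\equiv2n$, we have $X_q(t)=\kappa X_d(t-1)$. The loop offer minus the link offer is then
$$-\tfrac34D-\kappa\,\Delta X_d(t)+O(hN).$$
This is positive at $t=n$ and negative at the other such times, as required.

In block $1$, the increments of $X_q$ are $-B,-B\kappa,-B\kappa^2,\dots$, where
$$B=\tfrac34D+(1-\kappa)X_q(n)\sim\tfrac34D .$$
Since $\kappa^n\le\gamma^n\to0$, we have $\theta_n\sim1/h$. Hence $X_q(2n)\le N-B\theta_n<-N$, and the link is also strictly greedy at time $2n$. Moreover,
$$\lambda\sim\frac{4h^2}{3D}\le\frac23+o(1),$$
so (10) holds.

Finally, $X_q\le N$ at all times, $X_q(n)\ge-N$, and $\lambda N=o(h)$. So the dive reward is negative. By (11), every mistimed offer is at most $z_1+2\lambda N=-\kappa+o(h)<-\kappa^2$, while the correctly timed offer is $z_1>-\kappa$. By (R3), the prescribed action of $p_0$ is strictly greedy in every block. ∎
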